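\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\norm}{\operatorname{norm}}
\newcommand{\CCX}{\ensuremath{\mathrm{CC}(\mathcal{X})}}
\newcommand{\ccrule}[4]{\medskip\noindent\textbf{#1}\quad
  $#2\;\Rightarrow_{\CCX}\;#3$\par\noindent #4\par}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\begin{document}
\title{A Short Correctness Proof for\\ Non-Ground Congruence Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The calculus \CCX\ of Leidinger and Weidenbach computes congruence classes on a finite set $\M$ of ground terms directly from equations with variables.

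We give a short proof of its soundness, termination and completeness, based on a single lemma about classes. Under their closedness assumption on $\M$, and with single term classes kept available as in their proof, every run terminates and yields exactly the congruence closure, within $\M$, of the instances of the input in $\M$. If $\M$ is closed under subterms, this closure coincides with entailment from those instances. The original completeness statement omits the last condition, and we show that it is false without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Congruence closure~\cite{Shostak78,NelsonOppen80,DST80} is the standard way to decide the consequences of ground equations. For a set $E$ of equations with variables, one can fix a finite set $\M$ of ground terms and apply it to the set $\gnd_\M(E)$ of instances with both sides in $\M$. Leidinger and Weidenbach~\cite{LW} avoid this grounding. Their calculus \CCX\ works on classes of non-ground terms with membership constraints. The rules \emph{Merge} and \emph{Deduction} lift transitivity and congruence, and \emph{Subsumption} deletes redundant classes. Their main result is that the calculus is sound, terminating and complete~\cite[Lemmas~16--18]{LW}. It assumes that $\M$ is \emph{$\Pi$-closed}, which ensures that a constraint stays true when variables are reset to a distinguished ground term.

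In this paper we give a simpler proof under the same assumption. We compare the calculus with the least equivalence relation $\sim$ on $\M$ that contains $\gnd_\M(E)$ and is closed under congruence steps inside $\M$. No run leaves $\sim$. Conversely, the relation represented by a terminal state has all the properties that define $\sim$, so it contains $\sim$. If $\M$ is closed under subterms, as it is throughout the experiments of~\cite{LW}, then $\sim$ is entailment from $\gnd_\M(E)$. This condition is missing from the completeness statement in~\cite{LW}, and it cannot be dropped (Example~\ref{ex:subterm}). Like the original proof, we let Deduction use the initial single term classes at any time. This cannot be dropped either (Example~\ref{ex:single}).

The one delicate point is that a class represents more equalities than its individual instances do. For example, take the equation $g(x)\approx h(y)$ and $\M=\{a,b,g(a),g(b),h(a),h(b)\}$. Its class has four instances of two terms each, but it represents the single \emph{block} $\{g(a),g(b),h(a),h(b)\}$. Resetting first $y$ and then $x$ to $a$ gives a chain of overlapping instances,
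\[
\{g(b),h(b)\},\qquad \{g(b),h(a)\},\qquad \{g(a),h(a)\}.
\]
Every instance leads to the same last set in this way, so all terms in the block are equal. Once this is proved for arbitrary classes (Lemma~\ref{lem:blocks}), the rest of the argument is about sets of ground terms.

\paragraph{Related Work:}
Congruence classes with variables go back to Hurd~\cite{Hurd01}. The calculus considered here, its semantics and the closedness assumption are due to Leidinger and Weidenbach, and theirs is the only correctness proof we know of. It uses five auxiliary results~\cite[Lemmas~9, 10, 13, 14 and Corollary~15]{LW}. For completeness it appeals to Birkhoff's theorem and simulates equational derivations by runs. We keep three of its ideas: combining two substitutions in a normal class, resetting variables, and counting ground classes. The first two become one short lemma, and our soundness invariant supplies the finiteness needed for the third. Birkhoff's theorem and the simulation disappear. So does the rule-by-rule tracking of constraints and unifiers, because one description of the instances of a conclusion serves both soundness and completeness.

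The other ingredients are classical. Lifting through a most general unifier is due to Robinson~\cite{Robinson65}. Reading a model off a saturated state is the usual method for superposition~\cite{BG94}. That congruence closure on a subterm-closed set captures entailment is known from Shostak~\cite{Shostak78} and Nelson and Oppen~\cite{NelsonOppen80}; we include the short proof.

Section~\ref{sec:prelim} fixes notation and defines $\sim$. Section~\ref{sec:calculus} recalls the calculus and states soundness, Lemma~\ref{lem:sound}, termination, Lemma~\ref{lem:term}, and completeness, Lemma~\ref{lem:comp}. Section~\ref{sec:variants}, on which the main proof does not depend, gives the counterexamples and covers two more literal readings of the rules in~\cite{LW}. Section~\ref{sec:discussion} closes with a discussion. All proofs are given in full in the appendix.

\section{Preliminaries}
\label{sec:prelim}

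Terms are built from variables and a finite signature $\Omega$ with at least one constant. We write $\vars(s)$ for the set of variables of $s$, and $\bar s$ for a tuple $s_1,\dots,s_n$. An \emph{assignment} maps every variable to a ground term. For a substitution $\mu$ and an assignment $\sigma$, the assignment $\mu\sigma$ sends $x$ to $(x\mu)\sigma$. Every unifiable finite system of term equations has an idempotent most general unifier (mgu) $\mu$, and every unifier $\theta$ satisfies $\theta=\mu\theta$~\cite{BN98}. Hence the assignments that unify the system are exactly those of the form $\mu\sigma$.

Throughout, $E$ is a finite set of equations and $\M$ is a finite set of ground terms. The set $\gnd_\M(E)$ consists of the ground instances of equations in $E$ with both sides in $\M$. A relation $R$ on $\M$ is \emph{compatible} if $f(\bar u)\mathrel{R}f(\bar v)$ whenever both terms lie in $\M$ and $u_i\mathrel{R}v_i$ for all $i$. Let $\sim$ be the least compatible equivalence relation on $\M$ that contains $\gnd_\M(E)$.

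A set $K$ of ground terms is \emph{valid} if $u\sim v$ for all $u,v\in K$. Valid sets are subsets of $\M$, and two overlapping valid sets have a valid union.

\begin{restatable}[Ground Closure]{lemma}{LemGroundClosure}
\label{lem:ground}
Let $u,v\in\M$. If $u\sim v$, then $\gnd_\M(E)\models u\approx v$. The converse holds if $\M$ is closed under subterms.
\end{restatable}

\section{CC($\mathcal{X}$): Soundness, Termination and Completeness}
\label{sec:calculus}

We first recall the definitions of~\cite{LW}. As stipulated there, the terms of a class share one constraint. Lemma~\ref{lem:termwise} covers separate constraints.

\begin{definition}[Class]
A \emph{class} $A=\{\Gamma\parallel s_1,\dots,s_n\}$ consists of a conjunction $\Gamma$ of atoms $r\in\M$ and $n\geq1$ terms. A variable of $A$ is \emph{separating} if it occurs in every $s_i$, \emph{free} if it occurs in some but not all $s_i$, and \emph{hidden} if it occurs only in $\Gamma$. The \emph{normal class} of $A$ is
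\[
\norm(A)=\{\Gamma\land\Gamma\tau\parallel s_1,\dots,s_n,s_1\tau,\dots,s_n\tau\},
\]
where $\tau$ renames the free variables to fresh ones.
\end{definition}

\begin{definition}[Class Semantics]
\label{def:semantics}
A \emph{solution} of $A$ is an assignment $\sigma$ that makes $\Gamma$ true. Its \emph{instance} is the set $A\sigma=\{s_1\sigma,\dots,s_n\sigma\}$. For any assignment $\sigma$, the \emph{block} $A[\sigma]$ is the union of the instances $A\sigma'$ over all solutions $\sigma'$ that agree with $\sigma$ on the separating variables. The set of blocks of $A$ is $\gnd(A)$. A class $B$ \emph{subsumes} $A$ if every block of $A$ is contained in a block of $B$.
\end{definition}

A \emph{state} is a finite set of classes. A \emph{run} starts from the state that contains $\{l\in\M\land r\in\M\parallel l,r\}$ for every $l\approx r\in E$, and the \emph{single term class} $\{f(\bar x)\in\M\parallel f(\bar x)\}$, with distinct variables $x_i$, for every $f\in\Omega$. It applies the following rules in any order. The premises of Merge and Deduction need not be distinct. They are always renamed apart, including the fresh variables of their normal classes.

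\ccrule{Merge}{\Pi}{\Pi\cup\{C\}}{provided no class in $\Pi$ subsumes the \emph{conclusion} $C=\{\Gamma\land\Delta\parallel S,T\}\mu$. Here $A,B\in\Pi$ have normal classes $\{\Gamma\parallel S\}$ and $\{\Delta\parallel T\}$, and $\mu$ is an mgu of a term $s$ of $A$ and a term $t$ of $B$.}

\ccrule{Deduction}{\Pi}{\Pi\cup\{C\}}{provided no class in $\Pi$ subsumes the \emph{conclusion} $C=\{\Gamma\parallel f(\bar s'),f(\bar t')\}\mu$. Here $f(\bar s)$ and $f(\bar t)$ are terms of classes $A$ and $B$, each of which is in $\Pi$ or is a single term class. For each $i$, both $s'_i$ and $t'_i$ are terms of $\norm(D_i)$ for some $D_i\in\Pi$. The substitution $\mu$ is an mgu of all equations $s_i=s'_i$ and $t_i=t'_i$, and $\Gamma$ is the conjunction of the constraints of $A$, $B$ and all $\norm(D_i)$.}

\ccrule{Subsumption}{\Pi}{\Pi\setminus\{A\}}{provided $A\in\Pi$ is subsumed by another class in $\Pi$.}

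\medskip
A state is \emph{terminal} if no rule applies. Since the assignments $\mu\sigma$ are exactly the unifiers, the instances of a conclusion can be read off its rule:
\begin{itemize}
\item[(M)] For Merge, they are the sets $\norm(A)\theta\cup\norm(B)\theta$, where $\theta$ solves both normal classes and $s\theta=t\theta$.
\item[(D)] For Deduction, they are the sets $\{f(\bar s)\theta,f(\bar t)\theta\}$, where $\theta$ solves $A$, $B$ and all $\norm(D_i)$, and $s_i\theta=s'_i\theta$ and $t_i\theta=t'_i\theta$ for all $i$.
\end{itemize}

\begin{definition}[Admissible Run]
The set $\M$ is \emph{$\Pi$-closed} for a ground term $\alpha$ if, for every term $r$ occurring in $\Pi$, constraints included, $r\sigma\in\M$ remains true when any of the values of $\sigma$ are \emph{reset}, that is, replaced by $\alpha$. A run is \emph{admissible} if each of its states $\Pi$ has such an $\alpha$.
\end{definition}

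Admissibility is the standing assumption of~\cite[Definition~12]{LW}. We use only its consequence that resetting turns solutions into solutions. If $\M$ is the set of all ground terms up to a given size, then $\M$ is closed under subterms and every run is admissible, with any constant as $\alpha$.

The next lemma contains everything we need to know about the three kinds of variables.

\begin{restatable}[Blocks]{lemma}{LemBlocks}
\label{lem:blocks}
Let $A$ be a class in an admissible run.
\begin{itemize}
\item[(a)] Every instance of $\norm(A)$ is contained in a block of $A$.
\item[(b)] If $u$ and $v$ share a block of $A$, then $u\in A\theta$ and $v\in\norm(A)\theta$ for some solution $\theta$ of $\norm(A)$.
\item[(c)] If every instance of $A$ is valid, then so is every block of $A$.
\end{itemize}
\end{restatable}

The following three statements are the main result. They correspond to Lemmas~16, 17 and~18 of~\cite{LW}.

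\begin{restatable}[Soundness]{lemma}{LemSoundness}
\label{lem:sound}
Every block of every class $A$ in an admissible run is valid. In particular, $\gnd_\M(E)\models u\approx v$ whenever $u$ and $v$ lie in a common instance of $\norm(A)$.
\end{restatable}

\begin{restatable}[Termination]{lemma}{LemTermination}
\label{lem:term}
Every admissible run is finite.
\end{restatable}

\begin{restatable}[Completeness]{lemma}{LemCompleteness}
\label{lem:comp}
Let $\Pi$ be a terminal state of an admissible run. If $u\sim v$, then $u$ and $v$ lie in a common instance of $\norm(A)$ for some $A\in\Pi$. If $\M$ is closed under subterms, this holds for all $u,v\in\M$ with $\gnd_\M(E)\models u\approx v$.
\end{restatable}

\section{Assumptions and Variants}
\label{sec:variants}

The last sentence of Lemma~\ref{lem:comp} is stated in~\cite{LW} without closure under subterms. In that form it is false.

\begin{example}
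\label{ex:subterm}
Let $\Omega=\{a,b,f\}$, $E=\{a\approx b\}$ and $\M=\{a,b,f(a),f(f(a)),f(f(b))\}$. Replacing subterms by $a$ never leads out of $\M$, so every run is admissible. The equivalence relation on $\M$ that identifies only $a$ and $b$ is compatible, because $f(b)\notin\M$. It is therefore $\sim$. By Lemma~\ref{lem:sound}, no run ever identifies $f(f(a))$ and $f(f(b))$, although $a\approx b$ entails their equality.
\end{example}

The induction in~\cite{LW} misses this case because it applies its hypothesis to the premises of a congruence step, which need not be equations between terms of $\M$.

Our Deduction rule may use a single term class even after it has been subsumed. This agrees with the introduction, the completeness proof and the pseudo code of~\cite{LW}. The rule displayed there takes all premises from the current state. Read in this strict way, the calculus is incomplete.

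\begin{example}
\label{ex:single}
Let $\Omega=\{a,b,f\}$, $E=\{x\approx x,\ a\approx b\}$ and $\M=\{a,b,f(a),f(b)\}$. The class $\{x\in\M\parallel x\}$ subsumes all three single term classes. After their deletion, only this class and the class of $a\approx b$ remain. Under the strict reading, every conclusion is now equivalent to one of these two classes or consists of a single constant. So the state is terminal, but $f(a)$ and $f(b)$ share no block.
\end{example}

\begin{restatable}[Strict Deduction]{lemma}{LemStrictDeduction}
\label{lem:strict}
Suppose that Deduction takes all premises from the current state. Then Lemmas~\ref{lem:sound} and~\ref{lem:term} remain true. Lemma~\ref{lem:comp} remains true if no side of an equation in $E$ is a variable.
\end{restatable}

Finally, the soundness proof in~\cite{LW} relies on a shared constraint, but the displayed rules attach constraints to individual terms, and these can differ after a Merge. In this \emph{term-wise} reading, a class is a set of members $\Gamma_i\parallel s_i$. The block $A[\sigma]$ consists of all $s_i\sigma'$ such that $\sigma'$ satisfies $\Gamma_i$ and agrees with $\sigma$ on the separating variables. In $\norm(A)$, both $s_i$ and $s_i\tau$ carry $\Gamma_i\land\Gamma_i\tau$. A Merge on $\Gamma\parallel s$ and $\Delta\parallel t$ adds $\Gamma\land\Delta$ to each member of the two normal classes and applies $\mu$. A Deduction gives both new terms the conjunction of the constraints of the selected members. The difference is harmless.

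\begin{restatable}[Term-Wise Constraints]{lemma}{LemTermWise}
\label{lem:termwise}
Lemmas~\ref{lem:sound}, \ref{lem:term}, \ref{lem:comp} and~\ref{lem:strict} also hold in the term-wise reading, where a solution has to satisfy all constraints of a class. For soundness it suffices that the constraints of the two compared members of $\norm(A)$ are satisfied.
\end{restatable}

\section{Discussion and Conclusion}
\label{sec:discussion}

We have shown that a terminal state of an admissible run represents exactly $\sim$, whether or not $\M$ is closed under subterms. Each assumption has one role in the main proof. Admissibility is used in Lemma~\ref{lem:blocks}, finiteness of $\M$ in the count for termination, and closure under subterms in the passage from entailment to $\sim$.

The proof places no condition on the order of the rules, so it covers the strategy of~\cite{LW} that gives priority to Subsumption. It concerns subsumption as in Definition~\ref{def:semantics}. We have not treated the implementation in~\cite{LW}, which approximates subsumption by matching and therefore needs its own termination argument.

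\appendix
\section{Appendix}

\subsection{Missing Proofs of the Main Result}

\LemGroundClosure*
\begin{proof}
Entailment from $\gnd_\M(E)$, restricted to $\M$, is a compatible equivalence relation containing $\gnd_\M(E)$. So it contains $\sim$.

For the converse, form an algebra from the equivalence classes $[u]$ of $\sim$ and an extra element $*$. Let $f$ map $([u_1],\dots,[u_n])$ to $[f(\bar u)]$ whenever $f(\bar u)\in\M$, and map all remaining tuples to $*$. This is well defined by compatibility. As $\M$ is closed under subterms, every $u\in\M$ evaluates to $[u]$, by induction on $u$. So the algebra is a model of $\gnd_\M(E)$, and it satisfies $u\approx v$ only if $u\sim v$.
\end{proof}

\LemBlocks*
\begin{proof}
(a) If $\theta$ solves $\norm(A)$, then $\theta$ and $\tau\theta$ solve $A$ and agree on the separating variables. So $\norm(A)\theta=A\theta\cup A(\tau\theta)\subseteq A[\theta]$.

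(b) Let $u\in A\sigma$ and $v\in A\sigma'$ for solutions that agree on the separating variables. Reset the hidden variables in both, which changes neither instance. Among the variables of $A$, they now differ only on free ones. Let $\theta$ agree with $\sigma$ on the variables of $A$ and send $y\tau$ to $y\sigma'$ for each free $y$. Then $\tau\theta$ agrees with $\sigma'$ on the variables of $A$. So $\theta$ solves $\norm(A)$, with $A\theta=A\sigma$ and $\norm(A)\theta=A\sigma\cup A\sigma'$.

(c) Let $s_1,\dots,s_n$ be the terms of $A$. Resetting all variables outside $\vars(s_i)$ turns a solution into a solution and keeps the value of $s_i$. The two instances overlap, so they lie in the same equivalence class of $\sim$. Doing this for $i=1,\dots,n$ in turn resets exactly the variables that are not separating. All solutions that contribute to one block thus lead to the same solution, and so all their instances lie in the same equivalence class.
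\end{proof}

\LemSoundness*
\begin{proof}
We use induction on the order in which classes appear. By Lemma~\ref{lem:blocks}(c), it suffices to show that their instances are valid. For initial classes this holds by the definition of $\sim$. For a conclusion, the instances of the premises and of their normal classes are valid, by the induction hypothesis and Lemma~\ref{lem:blocks}(a). Hence a set in (M) is the union of two valid sets that share $s\theta$, and is valid. A set in (D) consists of two terms $f(\bar s)\theta,f(\bar t)\theta\in\M$ with $s_i\theta=s'_i\theta\sim t'_i\theta=t_i\theta$ for all $i$, and is valid by compatibility.

The second claim follows by Lemmas~\ref{lem:blocks}(a) and~\ref{lem:ground}.
\end{proof}

\LemTermination*
\begin{proof}
Subsumption is reflexive and transitive, so
\begin{equation}
\label{eq:persist}
\text{a class that has appeared is subsumed by some class of every later state.}
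\end{equation}
A conclusion $C$ can therefore be added only if $\gnd(C)$ differs from $\gnd(A)$ for every earlier class $A$. Blocks are subsets of $\M$ by Lemma~\ref{lem:sound}, so at most $2^{2^{|\M|}}$ classes are added. Every other step removes a class.
\end{proof}

\LemCompleteness*
\begin{proof}
For $u,v\in\M$, write $u\mathrel{R}v$ if they share a block of a class in $\Pi$. This holds whenever they lie in a common instance of an initial class, by~\eqref{eq:persist}, or of a conclusion from $\Pi$, because $\Pi$ is terminal. We check that $R$ has the properties that define $\sim$. It is symmetric by definition. The initial classes show that it is reflexive and contains $\gnd_\M(E)$. For the two remaining properties, note that solutions for different premises combine into one assignment $\theta$, since premises are renamed apart.

\emph{Transitivity.} Let $v,u$ share a block of $A\in\Pi$, and let $v,w$ share a block of $B\in\Pi$. Lemma~\ref{lem:blocks}(b) gives a solution $\theta$ of both normal classes, and terms $s$ of $A$ and $t$ of $B$, with $s\theta=v=t\theta$, $u\in\norm(A)\theta$ and $w\in\norm(B)\theta$. By (M), $u\mathrel{R}w$.

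\emph{Compatibility.} Let $f(\bar u),f(\bar v)\in\M$, where $u_i,v_i$ share a block of $D_i\in\Pi$ for each $i$. Lemma~\ref{lem:blocks}(b) gives a solution $\theta$ of all $\norm(D_i)$, and terms $s'_i,t'_i$ of $\norm(D_i)$, with $s'_i\theta=u_i$ and $t'_i\theta=v_i$. Take for $A$ and $B$ the single term classes of $f(\bar x)$ and $f(\bar y)$, solved by $x_i\theta=u_i$ and $y_i\theta=v_i$. By (D), $f(\bar u)\mathrel{R}f(\bar v)$.

Hence $R$ contains $\sim$. Lemma~\ref{lem:blocks}(b) now gives the first claim, and Lemma~\ref{lem:ground} the second.
\end{proof}

\subsection{Missing Proofs for the Variants}

\LemStrictDeduction*
\begin{proof}
Every strict run is a run, which gives soundness and termination. If no side of an equation is a variable, then no term of any class is a variable, since the rules preserve this property. Only the choice of $A$ and $B$ in the compatibility step has to change. By reflexivity of $R$, both $f(\bar u)$ and $f(\bar v)$ are values, under solutions, of terms of classes in $\Pi$. These terms have top symbol $f$, so their classes can serve as $A$ and $B$.
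\end{proof}

\LemTermWise*
\begin{proof}
We show by induction along the run that every class has the following property.
\begin{itemize}
\item[($*$)] If $\sigma$ satisfies the constraints of a nonempty set $J$ of members, then some solution of the class gives the terms of $J$ the same values as $\sigma$.
\end{itemize}
Initial classes and conclusions of Deduction have a shared constraint, so ($*$) is trivial for them. Let $C$ result from a Merge on $(\Gamma\parallel s)\in A$ and $(\Delta\parallel t)\in B$, and let $J\subseteq C$ and $\sigma$ be as in ($*$). Then $\theta=\mu\sigma$ satisfies $\Gamma\land\Delta$ and unifies $s$ and $t$.

Let $I$ be the set of members $\Gamma_i\parallel s_i$ of $A$ for which $\theta$ satisfies $\Gamma_i\land\Gamma_i\tau$. By ($*$) for $A$, some solution $\theta_1$ of $A$ agrees with $\theta$ on $s$ and the terms of $I$, and some solution $\theta_2$ agrees with $\tau\theta$ on the terms of $I$. If $I$ is empty, take $\theta_2=\theta_1$. Both agree with $\theta$ on the separating variables. The construction in Lemma~\ref{lem:blocks}(b) combines them into a solution $\theta'$ of $\norm(A)$ that agrees with $\theta$ on $s$, and on $s_i$ and $s_i\tau$ for all members of $I$. Define $\theta'$ on the variables of $\norm(B)$ in the same way. Then $s\theta'=t\theta'$, so $\mu\theta'=\theta'$ and $\theta'$ solves $C$. Each term of $J$ has the form $r\mu$ with $r\theta'=r\theta$, and so $r\mu\theta'=r\mu\sigma$. This proves ($*$).

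By ($*$) for single members, giving every term the conjunction of all constraints of its class changes no block. So Lemma~\ref{lem:blocks} still applies. Description (M) is unchanged. The sets in (D) are still instances of the conclusion, which is all that completeness needs. There may be further instances, since only the constraints of the selected members have to hold. However, for any class $D$, an assignment $\theta$ maps every member of $D$ or $\norm(D)$ whose constraint it satisfies into the block $D[\theta]$, by definition. This is all that the Deduction case of Lemma~\ref{lem:sound} needs, and it also gives the last claim. The remaining arguments are unchanged.
\end{proof}

\end{document}
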